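# Online Prediction of Hidden Markov Sequences with Optimal High Probability Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret for predicting the output of an unknown hidden Markov model under a bounded loss. The alphabet and the number $k\ge2$ of hidden states are finite and fixed. Nothing is assumed about mixing, positivity, stationarity or identifiability. The usual reduction to data compression bounds the average regret over $T$ rounds by $\mathcal O(\sqrt{\log T/T})$. We prove that the optimal bound holding with probability $1-\delta$ has order
$$\sqrt{\frac{\log\log T+\log(1/\delta)}{T}}.$$
One forecaster attains this rate for all bounded losses and all $\delta$. An impossibility result shows that the iterated logarithm is necessary already for two states and two symbols. The main tool is a partition of the model class into $(\log T)^{\mathcal O(1)}$ cells on which competitive likelihoods are nearly constant. It also gives an almost sure $\mathcal O(\log\log T)$ bound on the log-likelihood ratio of overparametrized hidden Markov models.

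## 1 Introduction

Universal prediction asks how much a learner loses by not knowing the law of the sequence it predicts. The standard answer, due to Merhav and Feder (1998), goes through data compression. If the law $P$ can be encoded with redundancy $D(P\|Q)$, then acting as if $Q$ were true has expected average regret $\mathcal O(\sqrt{D(P\|Q)/T})$. Parametric families typically have redundancy of order $\log T$, which gives the rate $\sqrt{\log T/T}$. Frey, Manton and Zhu (2026) proved a high-probability version with an extra factor $\delta^{-1/2}$. They applied it to independent and Markov sequences, and asked when the dependence on $\delta$ can be made logarithmic.

These are upper bounds, and they leave open whether compression gives the right answer. For Markov chains of fixed order under the classification loss it does not. There the optimal policy belongs to a fixed finite set, and the logarithm can be removed (Feder, Merhav and Gutman, 1992). This argument is lost once the chain is observed through noise. The optimal policy then runs a nonlinear filter on the entire past, the filter may forget arbitrarily slowly, and very different parameters may generate almost the same process.

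We settle the question for these processes. Our contributions are the following.

- We construct a forecaster with regret $\mathcal O(\sqrt{(\log\log T+\log(1/\delta))/T})$, uniformly over all hidden Markov models with $k$ states (Theorem 3).
- We prove a matching lower bound in $T$ and $\delta$ that applies to every policy (Theorem 4).
- We show that, along typical outputs of one hidden Markov model, the whole class has only polylogarithmically many essentially different competitive likelihoods (Lemma 2). This yields an iterated logarithm bound for likelihood ratios (Corollary 1).

Section 2 reviews earlier work and Section 3 compares the rates informally. Section 4 fixes notation and Section 5 states the results. Section 6 applies the main lemma to order estimation, and Section 7 discusses limitations. The main proofs are in the appendices.

## 2 Related works

**Prediction of stochastic sequences.** Expected regret bounds in terms of redundancy are due to Merhav and Feder (1998) and Hutter (2003). Frey et al. (2026) show that their factor $\delta^{-1/2}$ is unavoidable for a general mismatched $Q$. When $Q$ dominates $P$ pointwise, Lemma 4 of Hutter and Muchnik (2007), which builds on Vovk (1987), gives exponential tails. None of these arguments removes the factor $\log T$.

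**Prediction of hidden Markov sequences.** The redundancy of the class has order $\log T$ (see Csiszár and Shields, 2004). Han, Jiang and Wu (2024) bound the Kullback-Leibler risk for the next symbol of a stationary model by $\mathcal O(\log T/T)$ without mixing assumptions. Through Pinsker's inequality this again gives $\sqrt{\log T/T}$. Spectral methods are efficient but need conditioning assumptions (Hsu, Kakade and Zhang, 2012).

**Likelihood ratios without identifiability.** Hartigan (1985) observed that many weakly correlated directions make the likelihood ratio for mixtures diverge. Gassiat and Keribin (2000) proved divergence for hidden Markov models. Our lower bound uses the same mechanism. Iterated logarithm upper bounds are known for Markov chains (van Handel, 2011) and location mixtures (Gassiat and van Handel, 2013). For unrestricted hidden Markov models, the bounds we know of have order $\log T$ (Gassiat and Boucheron, 2003).

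**Techniques.** We combine specialists (Freund et al., 1997) by defensive forecasting (Vovk, Takemura and Shafer, 2005). We also use Taylor approximation of log-partition functions (Barvinok, 2016) and barycentric spanners (Awerbuch and Kleinberg, 2008). Our induction on rank is in the spirit of Simon (1990) and Steinberger (2013). Lemma 6 is related to rank reduction for powers of tropical matrices (Shitov, 2018; Izhakian and Merlet, 2018).

We are not aware of an earlier uniform regret bound of order $o(\sqrt{\log T/T})$ for this class, or of a lower bound of larger order than $T^{-1/2}$.

## 3 The universal prediction problem for hidden Markov sequences

The learner predicts $Z_t$ from $Z_1,\dots,Z_{t-1}$. Its regret $\Delta$ is its average loss minus that of the optimal policy for the true law. Neither sees the hidden states. Applying the known results to a mixture over a parameter grid gives the following.

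**Theorem 1** (Merhav and Feder, 1998; Hutter and Muchnik, 2007; Frey et al., 2026). *For hidden Markov models with a fixed number of states, some policy has $\Delta\le\mathcal O(\sqrt{(\log T+\log(1/\delta))/T})$ with probability at least $1-\delta$.*

Informally, our result is this.

**Theorem 2.** *In Theorem 1, $\log T$ can be replaced by $\log\log T$. With two or more states, it cannot be replaced by anything of smaller order.*

The iterated logarithm is the cost of finding a time scale. A weak hidden signal can persist for about $4,16,64,\dots$ steps, and these $\Theta(\log T)$ possibilities call for weakly correlated predictions. Choosing among them costs about $\log\log T$ bits. The upper bound shows that no arrangement of finitely many hidden states is harder by more than a constant factor. Table 1 collects the rates.

| | In expectation | With probability at least $1-\delta$ |
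|---|---|---|
| Merhav and Feder; Frey et al. | $\sqrt{\log T/T}$ | $\sqrt{\log T/(T\delta)}$ |
| With the tail bound of Hutter and Muchnik | $\sqrt{\log T/T}$ | $\sqrt{(\log T+\log(1/\delta))/T}$ |
| This work, upper and lower bound | $\sqrt{\log\log T/T}$ | $\sqrt{(\log\log T+\log(1/\delta))/T}$ |

*Table 1: Order of the worst-case average regret for a fixed number $k\ge2$ of hidden states.*

## 4 Notations and technical statement of the problem

Let $\mathcal Z$ be a finite alphabet with at least two letters, and let $T\ge16$. Logarithms are natural. The letter $C$ denotes constants that depend only on $k$ and $|\mathcal Z|$ and may change between occurrences. Subwords are always contiguous.

A *model* is a family $(A_z)_{z\in\mathcal Z}$ of nonnegative $k\times k$ matrices whose sum is stochastic. From the hidden state $S_{t-1}=s$, it emits $Z_t=z$ and moves to $S_t=s'$ with probability $A_z[s,s']$. For a word $x$, put $A_x=A_{x_1}\cdots A_{x_n}$. The class $\mathcal H_k$ consists of the laws $P(x)=\pi A_x\mathbf 1$ with arbitrary initial distribution $\pi$. It contains every $k$-state Markov chain observed through a memoryless channel.

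**Problem 1.** The learner knows $T$, $k$, $\mathcal Z$ and a loss $\ell:\mathcal B\times\mathcal Z\to[0,L]$. Nature draws $Z_1^T$ from an unknown $P\in\mathcal H_k$. At time $t$ the learner chooses $B_t\in\mathcal B$ as a function of $Z_1^{t-1}$. Let $p_t$ be the conditional law of $Z_t$ given $Z_1^{t-1}$, and let $B_t^*$ minimize the expected loss under $p_t$. The average regret is
$$\Delta=\frac1T\sum_{t=1}^T\big(\ell(B_t,Z_t)-\ell(B^*_t,Z_t)\big).$$

We assume that minimizers of expected loss exist. A *forecaster* $Q$ assigns a distribution $q_t$ on $\mathcal Z$ to each history, and its policy minimizes the expected loss under $q_t$. Following Frey et al., write
$$v_t=\|p_t-q_t\|_{\rm TV},\qquad \hat V_T=\frac1T\sum_{t=1}^Tv_t .$$

**Lemma 1** (Frey et al., 2026, Lemma 2). *With probability at least $1-\delta$, the policy of $Q$ has $\Delta\le2L\hat V_T+2\sqrt2L\sqrt{\log(1/\delta)/T}$.*

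We work on a grid. Put
$$G=2k|\mathcal Z|T,\qquad d=k^2|\mathcal Z|,\qquad u=d\log G\le C\log T .$$
Let $\Theta$ be the set of models $A^\theta$ whose entries are positive integer multiples of $1/G$. Then $|\Theta|\le e^u$, $T\le e^u$, and all entries are at least $e^{-u}$. Let $P_\theta$ be the law of $A^\theta$ with uniform initial state.

Given any model, multiply its entries by $1-1/(2T)$ and round each up to a positive multiple of $1/G$. The row sums of $\sum_zA_z$ are then at most one, and raising one entry per row restores them. Since $(1-1/(2T))^T\ge1/2$, every $P\in\mathcal H_k$ has a $\theta\in\Theta$ with
$$P(x)\le2k\,P_\theta(x)\quad\text{for all }|x|\le T.\tag{1}$$

## 5 Results for the prediction problem

The central technical statement is the following.

**Lemma 2.** *There is an integer $N\le u^C$ with the following property. Fix $\theta_0\in\Theta$ and put $\Lambda_\theta(x)=\log(P_\theta(x)/P_{\theta_0}(x))$. There are a partition of $\Theta$ into at most $N$ cells and a set $\mathcal X$ of words, closed under taking subwords, such that $P_{\theta_0}(Z_1^T\in\mathcal X)\ge1-e^{-u}$ and, for every $x\in\mathcal X$:*

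*(a) $\Lambda_\theta(x)\le5u$ for all $\theta\in\Theta$;*

*(b) if $\Lambda_\theta(x)\ge-5u$, then $|\Lambda_{\theta'}(x)-\Lambda_\theta(x)|\le1$ for all $\theta'$ in the cell of $\theta$.*

The proof, in Appendices A to C, has three parts.

1. Along the output of a $k$-state model, the frequency of any monotone property of words is determined up to a logarithmic factor by $k$ numbers. This sorts $\Theta$ into $u^C$ types whose matrix products lose rank at comparable speeds.
2. An induction on rank splits each type into $u^C$ cells. On each of them, log-likelihoods are close to polynomials of degree $u^C$ in the logarithms of the parameters.
3. Counting sign patterns of these polynomials gives the partition.

The learner does not know this partition, and rare events can invalidate a model that has fitted well so far. We therefore use different models on different sets of times.

A *specialist* $e$ consists of a fixed set $\mathcal T_e\subseteq\{1,\dots,T\}$ and, for each $t\in\mathcal T_e$, a strictly positive distribution $e_t$ on $\mathcal Z$ that depends on $Z_1^{t-1}$. Its excess logarithmic loss is
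$$R_e=\sum_{t\in\mathcal T_e}\log\frac{p_t(Z_t)}{e_t(Z_t)}.$$

**Lemma 3.** *For finitely many specialists with positive weights $w_e$ of sum at most one, there is a forecaster with the following property. Under every $P$ and for every $\delta\in(0,1)$, with probability at least $1-\delta$, all $e$ satisfy*
$$\sum_{t\in\mathcal T_e}v_t\le C\sqrt{|\mathcal T_e|\Big(\max\{R_e,0\}+\log\frac2{w_e\delta}\Big)}.$$

Appendix D proves Lemma 3. Appendix E combines it with Lemma 2 to obtain the upper bound.

**Theorem 3.** *There is a forecaster, depending only on $T$, $k$ and $\mathcal Z$, such that the following holds for every $P\in\mathcal H_k$, every loss with values in $[0,L]$ and every $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\hat V_T\le C\sqrt{\frac{\log\log T+\log(1/\delta)}T}\quad\text{and}\quad\Delta\le CL\sqrt{\frac{\log\log T+\log(1/\delta)}T}.$$
*In particular, $\mathbb E\Delta\le CL\sqrt{\log\log T/T}$.*

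Both terms under the root are necessary.

**Theorem 4.** *There are absolute constants $c>0$ and $T_0$ with the following property. Let $\mathcal Z=\mathcal B=\{-1,1\}$, $\ell(b,z)=\mathbb 1_{b\ne z}$, $T\ge T_0$ and $e^{-T}\le\delta\le1/2$. For every policy there is a stationary two-state Markov chain, observed through a memoryless channel, under which*
$$\Delta\ge c\sqrt{\frac{\log\log T+\log(1/\delta)}T}$$
*with probability at least $\delta$. There is also such a process with $\mathbb E\Delta\ge c\sqrt{\log\log T/T}$.*

The proof is in Appendix F.

**Remark 1.** Smooth dependence on finitely many parameters does not suffice for Theorem 3. For independent signs with $\mathbb EZ_t=\varepsilon\cos(\omega t)$ and unknown $(\varepsilon,\omega)$, every policy has worst-case expected regret at least $c\sqrt{\log T/T}$. This is also shown in Appendix F.

## 6 Applying the main lemma to likelihood ratios

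Lemma 2 limits how much can be gained by overfitting, even when the true process needs fewer than $k$ states.

**Corollary 1.** *Let $P\in\mathcal H_k$ and $1/T\le\delta<1$. With probability at least $1-\delta$,*
$$\max_{n\le T}\ \sup_{P'\in\mathcal H_k}\log\frac{P'(Z_1^n)}{P(Z_1^n)}\le C\log\log T+\log\frac1\delta .$$
*Almost surely, the left-hand side is at most $C\log\log T$ for all large $T$.*

*Proof.* Choose $\theta_0$ for $P$ by (1), and one member $\theta_c$ of each cell $c$. We have $Z_1^T\in\mathcal X$ except with $P$-probability $2ke^{-u}\le\delta/2$. On this event, apply (b) to a maximizer of $P_\theta(Z_1^n)$. With (1), this gives
$$\sup_{P'}P'(Z_1^n)\le2ke\sum_cP_{\theta_c}(Z_1^n).$$
By Ville's inequality, the sum is at most $(2N/\delta)P(Z_1^n)$ for all $n$, except with probability $\delta/2$. For the last claim, take $T=2^r$ and $\delta=r^{-2}$ and use the Borel-Cantelli lemma. ∎

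Suppose the number of states is selected from $\{1,\dots,k\}$ by penalized maximum likelihood. If the penalty for each extra state grows faster than $\log\log T$, then almost surely the order is overestimated only finitely often. This includes the Bayesian information criterion. For the separate question of underestimation, see Gassiat and Boucheron (2003).

## 7 Limitations and future research directions

Our bounds are sharp in $T$ and $\delta$, but we have not determined the dependence on $k$ and $|\mathcal Z|$. The constants from the proof are very large, so the bound of Theorem 1 will be smaller at practical horizons.

The forecaster combines exponentially many specialists. We do not know whether an efficient method, or a Bayes mixture with a natural prior, attains the same rate. Continuous observations would also need further work, since the grid and the polynomial approximation both use a finite alphabet.

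## Appendix A: Monotone properties of words

A *property* is a set of nonempty words that is closed under adding letters at either end.

**Lemma 4.** *Fix a model with $k$ states. The properties can be sorted into at most $(Cu)^k$ classes with the following feature. Let $\mathcal W,\mathcal W'$ be in the same class and let $h\ge1$ be an integer. For any initial state, the probability is at most $(k+1)e^{-h}$ that some $Z_1^t$ with $t\le T$ lies outside $\mathcal W$ but has $256kh$ disjoint subwords in $\mathcal W'$.*

*Proof.* Add all words longer than $T$ to every property, which does not affect the claim. Let $\tau$ be the first $t$ with $Z_1^t\in\mathcal W$, and put
$$Y_s=\#\{0\le t<\tau:S_t=s\},\qquad n_s=\mathbb E_sY_s\in[1,T+1].$$
Here $\mathbb E_s$ refers to $S_0=s$. The class of $\mathcal W$ is the vector $(\lfloor\log_2n_s\rfloor)_s$.

If we restart the definition of $\tau$ at a visit to $s$, it can only occur later, because $\mathcal W$ is closed under extension. So from any visit to $s$ on, the conditional expected number of visits before $\tau$ is at most $n_s$. This has two consequences.

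- Repeated use of Markov's inequality gives $\mathbb P(Y_s>h\lceil3n_s\rceil)\le3^{-h}$ for any initial state.
- We have $\mathbb E_sY_s^2\le2n_s^2$. Hence $\mathbb P_s(Y_s\ge n_s/2)\ge1/8$ by the Paley-Zygmund inequality.

Define the clock $\Gamma_t=\sum_{0\le r<t}1/n_{S_r}$. By the first consequence, $\Gamma_\tau\le4kh$ except with probability $ke^{-h}$.

Now cut the sequence from the left into shortest words of $\mathcal W'$. The numbers $n_s$ for the two properties agree within a factor of two. By the second consequence for $\mathcal W'$, each piece advances $\Gamma$ by at least $1/4$ with conditional probability at least $1/8$. By Chernoff's bound, the first $m=256kh$ pieces advance it by more than $m/64=4kh$, except with probability $e^{-m/64}\le e^{-h}$.

Outside these two exceptional events, the $m$-th piece ends after $\tau$. Cutting from the left maximizes the number of disjoint subwords in $\mathcal W'$, so the claim follows. ∎

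## Appendix B: Products of positive matrices

Positivity and inequalities between matrices are meant entrywise. Write $A\asymp_KB$ if $B/K\le A\le KB$. Such relations can be added and multiplied.

Identify $\theta\in\Theta$ with the vector in $\mathbb R^d$ of the logarithms of its entries. A finite family of real functions on a subset of $\Theta$ is *tame* if the following holds for every fixed $c$. The subset can be partitioned into $u^C$ cells such that, on each cell, each member of the family is within $e^{-cu}$ of a polynomial of degree at most $u^C$.

Here $C$ may also depend on $c$, but not on $T$, $\theta_0$ or the size of the family. One partition must serve the whole family. A family is tame if it is uniformly tame on each of $u^C$ cells.

A family of positive matrices of size at most $k\times k$ is *tame* if the logarithms of their entries form a tame family and, within each matrix, differ from each other by at most $u^C$.

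**Lemma 5.** *For tame families the following hold.*

1. *Signed sums of at most $e^{Cu}$ members form a tame family.*
2. *If all members are bounded in absolute value by $u^C$, there is a partition into $u^C$ cells on each of which every member varies by at most $1/8$.*
3. *Functions $\log\sum_pe^{f_p}$ form a tame family if the $f_p$ in each sum are members with $|f_p-f_{p'}|\le u^C$. The number of terms is unrestricted.*
4. *Products of at most $u^C$ tame matrices are tame.*
5. *Products of at most $T$ tame matrices are tame if each factor is $\asymp_C$ a positive matrix of rank one.*

*Proof.* Part 1 is immediate.

For part 2, pass to a cell on which all members are within $1/32$ of polynomials of degree at most $D\le u^C$. These polynomials span a space of dimension $m\le(D+1)^d$. Choose $m$ of them whose determinant in a fixed basis has the largest absolute value. By Cramer's rule, all the others are combinations of these with coefficients in $[-1,1]$.

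Cut the range of each chosen polynomial at the multiples of $1/(16m)$. On every resulting cell, each member varies by at most $1/8$. The cells are determined by the signs of $M\le u^C$ polynomials. For $M\ge d\ge2$, any $M$ real polynomials of degree at most $D$ in $d$ variables have at most $(50DM/d)^d$ sign patterns (Matoušek, 2002, Theorem 6.2.1). This is at most $u^C$.

For part 3, apply part 2 to the differences $f_p-f_{p'}$. On each cell the function has the form
$$f_{p_0}+\text{const}+\log\sum_pw_pe^{g_p},$$
where $w$ is a constant probability vector and the $g_p$ are tame with $|g_p|\le1/8$. The last term is $1$-Lipschitz in $(g_p)$ for the supremum norm. So we may replace the $g_p$ by polynomial approximations bounded by $1/4$ on the cell.

The function $F(z)=\log\sum_pw_pe^{zg_p}$ is then analytic and bounded by $2$ for complex $|z|\le2$. Its $r$-th Taylor coefficient is a polynomial of degree $r$ in the $g_p$, of size at most $2^{1-r}$. Truncating the series for $F(1)$ after $Cu$ terms proves the claim.

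For part 4, expand an entry of the product as a sum over paths and use parts 1 and 3.

For part 5, use the Hilbert distance $\max_{s,r}\log\frac{w_sw'_r}{w_rw'_s}$ between positive row vectors. A positive matrix whose rows are at mutual distance at most $D$ contracts this distance by the factor $\tanh(D/4)$ (Birkhoff, 1957). For our factors $M_t$, we have $D\le C$.

Write $\log(M_1\cdots M_n)[s,s']$ as a telescoping sum over $t$. Its increments are $\log((wM_t)_{s'}/w_{s'})$, where $w$ is row $s$ of $M_1\cdots M_{t-1}$. Keeping only the last $R$ factors in $w$ changes an increment by at most $Ce^{-R/C}$. Take $R=Cu$ and use parts 4 and 1. ∎

The *weight* of a permutation $\sigma$ in a square matrix $M$ is $\prod_iM[i,\sigma(i)]$. Call $M$ *$\eta$-singular* if the second largest weight is at least $\eta$ times the largest.

**Lemma 6.** *Let $j\ge2$, $0<\eta\le1$ and $m_j=j^4(j\cdot j!+1)$. A product of $m_j$ positive $\eta$-singular $j\times j$ matrices is $\asymp_KUV$, where $U,V$ are positive with inner dimension $j-1$ and $K=j^{m_j}/\eta$.*

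*Proof.* View the product as a layered graph with $j$ vertices per layer. For each pair of endpoints, choose the lexicographically first path of maximal weight. It carries at least a fraction $j^{-m_j}$ of the corresponding entry. It suffices to make all chosen paths avoid one vertex in an interior layer, while each keeps a fraction $\eta$ of its weight. Deleting that vertex then gives $UV$.

Two chosen paths that meet in two layers agree in between. Hence there are fewer than $j^4$ factors at which some pair of paths merges or separates. So along some $j\cdot j!$ consecutive factors, any two chosen paths are identical or disjoint. Call the distinct paths along these factors *tracks*. If there are fewer than $j$ tracks, we are done.

Otherwise, label the vertices in these layers by their tracks. In each of these factors, some other permutation has at least $\eta$ times the weight of the identity. One of its nontrivial cycles then has at least $\eta$ times the product of the corresponding diagonal entries. By pigeonhole, the same cycle, of length $r$ say, occurs in $r$ of the factors.

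Start a path on each track of this cycle. Move it one step around the cycle at each of these $r$ factors, and otherwise let it follow the track it is on. Each path returns to its original track. The product of the $r$ new weights is at least $\eta^r$ times the product of the $r$ track weights.

So one track can be replaced by its detour at the cost of a factor $\eta$. After the first step of the detour, the vertex of that track is unused. ∎

## Appendix C: Proof of Lemma 2

Comparing first and last factors shows that the entries of $A_x^\theta$ are within a factor $e^{2u}$ of each other for every nonempty $x$. Its row sums are within a factor $e^u$. The latter implies
$$|\Lambda_\theta(xy)-\Lambda_\theta(x)-\Lambda_\theta(y)|\le2u.\tag{2}$$

**Types and typical words.** We use constants $K_k=2,K_{k-1},\dots,K_1$. The constant $K_{j-1}$ is specified below in terms of $K_j$ and $k$ only.

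Call a nonempty word $x$ *$j$-thin for $\theta$* if $A^\theta_x\asymp_{K_j}UV$ for positive $U,V$ of inner dimension $j$. Every nonempty word is $k$-thin. Say that $x$ *rejects $\theta$* if some subword $y$ has $\Lambda_\theta(y)<-20u$.

For each $\theta$, these are $k+1$ properties in the sense of Appendix A. The *type* of $\theta$ is the list of their classes under the model $\theta_0$. There are at most $u^C$ types.

Put $H=256k\lceil6u\rceil$. Let $\mathcal X$ consist of the words of length at most $T$ all of whose subwords $y$ satisfy two conditions.

- **(X1)** $\Lambda_\theta(y)\le5u$ for all $\theta$.
- **(X2)** If $\theta,\theta'$ have the same type and $y$ lacks one of the $k+1$ properties for $\theta$, then $y$ has fewer than $H$ disjoint subwords with that property for $\theta'$.

Under $P_{\theta_0}$, the law of the subword at any fixed position is at most $kP_{\theta_0}$. By Markov's inequality and a union bound, (X1) fails with probability at most $kT^2|\Theta|e^{-5u}$. By Lemma 4, (X2) fails with probability at most $(k+1)^2T|\Theta|^2e^{-6u}$. The sum is below $e^{-u}$. This gives the probability bound and (a).

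**The induction.** Fix a type and a member $\theta_1$. For $1\le j\le k$, let $\mathcal X_j$ be the set of nonempty words in $\mathcal X$ that are not $j$-thin for $\theta_1$. Let $\mathcal X_0$ contain all nonempty words in $\mathcal X$. We prove by downward induction on $j$ that
$$\{\theta\mapsto A_x^\theta:\ x\in\mathcal X_j\}\text{ is tame on the type.}\tag{3}$$
The set $\mathcal X_k$ is empty. Assume (3) for $j$. The following constructions are made simultaneously for all $x\in\mathcal X_{j-1}$.

**Step 1: blocks.** Cut $x$ from the left into shortest words that are $j$-thin for $\theta_1$. Each is a single letter, or a word of $\mathcal X_j$ followed by a letter. Group these words into *blocks* of $H$. By (X2), each block is $j$-thin for every member of the type.

Matrices of single letters are tame, since the logarithms of their entries are coordinates. By (3) and Lemma 5(4), the block matrices and the matrix of the leftover part of $x$ are tame. Divide each block matrix by its $[1,1]$ entry and call the results $M_1,\dots,M_n$. By Lemma 5(1) and (4), it suffices to show that the products $M_1\cdots M_n$ are tame.

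By Lemma 5(2), pass to a cell on which the logarithm of each entry of each $M_t$ varies by at most one. Factorize $M_t$ approximately at one point of the cell. We obtain matrices $U_t,V_t$ of inner dimension $j$, *independent of $\theta$*, with
$$M_t\asymp_KU_tV_t\text{ on the whole cell},\qquad K=6K_j.$$

We may take their entries in $[e^{-Cu},e^{Cu}]$. Indeed, scale the columns of $U_t$ to have maximum one, so that $V_t\le K_je^{2u}$. Then add $e^{-4u}/(3jK_j^2)$ to all entries of both matrices. This at most doubles $U_tV_t$, which the value of $K$ allows for.

Put $W_t=V_tU_{t+1}$. Relabel the inner indices successively so that the identity has the largest weight in each $W_t$.

**Step 2: labels.** Let $U_t^i$ be column $i$ of $U_t$ and $V_t^i$ row $i$ of $V_t$. Split $M_t$ exactly as
$$M_t=\sum_{i=1}^jM_t^i,\qquad M_t^i[s,s']=M_t[s,s']\,\frac{U_t[s,i]\,V_t[i,s']}{(U_tV_t)[s,s']}.$$
The matrices $M_t^i$ are tame and satisfy $M_t^i\asymp_KU_t^iV_t^i$. By Lemma 5(5), all *runs* $M_r^i\cdots M_t^i$ are tame. This completes the induction step if $j=1$, so let $j\ge2$.

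The product $M_1\cdots M_n$ is the sum of the terms $M_1^{i_1}\cdots M_n^{i_n}$ over all label sequences. We will show that sequences with $\mathcal O(u)$ switches of label account for almost all of it.

Fix $\theta$ in the cell and put
$$\lambda_t^i=\mathbf 1^\top M_1^i\cdots M_{t-1}^iU_t^i,\qquad\kappa=K^3.$$
For $r<t$, let $c=V_r^iM_{r+1}^i\cdots M_{t-1}^iU_t^i$. Then $M_r^i\cdots M_t^i\asymp_{K^2}U_r^i\,c\,V_t^i$ and $\lambda_t^i\asymp_K\lambda_r^ic$. So for all $r\le t$,
$$M_r^i\cdots M_t^i\asymp_\kappa U_r^i\,\frac{\lambda_t^i}{\lambda_r^i}\,V_t^i.\tag{4}$$

Let $D_t=\operatorname{diag}(\lambda_t^i)$. The diagonal entries of $D_tW_tD_{t+1}^{-1}$ lie in $[1/K,K]$. Let $E_t$ be its off-diagonal part. Since the identity has the largest weight in $W_t$,
$$|\det(I+E_t)|\le j!\,K^{2j}.\tag{5}$$

For an interval $J=[r,t)$, put $G_J(z)=(I+zE_r)\cdots(I+zE_{t-1})$. Applying (4) to each run of a label sequence gives
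$$M_r\cdots M_t\ge\kappa^{-1}\,U_rD_r^{-1}G_J(1/\kappa)D_tV_t,\tag{6}$$
$$\sum_{i_r,\dots,i_t}2^{\#\text{switches}}M_r^{i_r}\cdots M_t^{i_t}\le\kappa\,U_rD_r^{-1}G_J(2\kappa)D_tV_t.\tag{7}$$

**Step 3: quiet intervals.** Put $\varepsilon=1/(4j\kappa)$ and $E_J=\sum_{t\in J}E_t$. Call $J$ *quiet* if the product of the entries of $E_J$ along any cycle of length $m$ is at most $\varepsilon^m$. Closed walks decompose into cycles, so then $E_J^m[i,i]\le(j\varepsilon)^m$.

For quiet $J$ we claim
$$G_J(2\kappa)\le(4\kappa^2)^jG_J(1/\kappa),\qquad|\det G_J(1)|\le j!\,2^j.\tag{8}$$

For the first inequality, note that $G_{J'}(2\kappa)[i,i]\le\sum_{m\ge0}(2\kappa j\varepsilon)^m=2$ for every subinterval $J'$. Cut a label sequence after the last occurrence of its first label, then after the last occurrence of the label that follows, and so on. This leaves fewer than $j$ switches, which pass through distinct labels, and at most $j$ closed walks between them. Summing over the closed walks costs a factor of at most $2^j$. Changing the coefficient of the remaining switches from $2\kappa$ to $1/\kappa$ costs at most $(2\kappa^2)^j$.

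For the second inequality, use $G_J(1)\le\sum_{m\ge0}E_J^m$. A cycle of length $r$ in $G_J(1)$ has weight at most $G_J(1)^r[i,i]\le(1-j\varepsilon)^{-r}\le2^r$. So every permutation has weight at most $2^j$.

The first inequality in (8) also holds trivially when $J$ is a single index, quiet or not.

**Step 4: there are few nonquiet intervals.** Cut $[1,n)$ from the left into shortest nonquiet intervals and a quiet remainder. This cutting may depend on $\theta$.

Each nonquiet piece $J$ is a quiet, possibly empty, interval followed by one index. By (5) and (8), $|\det G_J(1)|\le C$. On the other hand, $G_J(1)\ge I+E_J$. So the identity and one nontrivial cycle both give permutations of weight at least $\varepsilon^j$.

The largest weight is at most $|\det G_J(1)|$ plus $j!$ times the second largest. Hence the positive matrix $G_J(1)$ is $\eta$-singular, with $\eta>0$ depending only on $K_j$ and $k$.

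Suppose that $m_j$ consecutive nonquiet pieces make up $[r,t)$. By (6), (7) and (8),
$$M_r\cdots M_t\asymp_CU_rD_r^{-1}G_{[r,t)}(1)D_tV_t .$$
By Lemma 6, this is within a constant factor of a product of positive matrices of inner dimension $j-1$. The overall constant depends only on $K_j$ and $k$, and we define $K_{j-1}$ to be this constant. The blocks $r,\dots,t$ then form a word that is $(j-1)$-thin for $\theta$.

Skipping one piece between successive groups makes these words disjoint. But $x$ is not $(j-1)$-thin for $\theta_1$, so by (X2) there are fewer than $H$ of them. Thus, for every $\theta$ in the cell, the number of pieces is at most $(m_j+1)H\le Cu$.

**Step 5: truncation.** Apply (8) to each quiet part and each single index of the cutting. This gives $G_{[1,n)}(2\kappa)\le e^{Cu}G_{[1,n)}(1/\kappa)$. By (6) and (7), sequences with more than $R$ switches contribute at most a fraction $2^{-R}e^{Cu}$ of any entry of $M_1\cdots M_n$. For any prescribed accuracy $e^{-cu}$, we may therefore discard them with $R=Cu$.

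Next we compare the remaining terms. For $i\ne i'$, put $y_t=\log(\lambda_t^i/\lambda_t^{i'})$. The bounds on the entries of $U_t,V_t$ give
$$|y_1|\le Cu,\qquad|y_{t+1}-y_t|\le Cu,\qquad|\log E_t[i,i']-y_t|\le Cu.$$
If $r,t$ lie in one quiet interval, then $E_r[i,i']E_t[i',i]\le1$. By symmetry this yields $|y_r-y_t|\le Cu$. Step 4 now gives $|y_t|\le Cu^2$ for all $t$.

By (4), every entry of a term with at most $R$ switches has logarithm within $Cu^3$ of $\log\lambda_n^1$. This holds for every $\theta$ in the cell. Each such term is a product of at most $R+1$ runs, so these terms are tame by Lemma 5(4). The set of terms kept does not depend on $\theta$. By Lemma 5(3), their sums are tame. This proves (3) for $j-1$.

**Conclusion.** By (3) for $j=0$ and Lemma 5(3), the functions $\theta\mapsto\Lambda_\theta(x)$ with $x\in\mathcal X$ are tame on each type.

Call $x\in\mathcal X$ *relevant* to a type if $\Lambda_\theta(x)\ge-5u$ for some member $\theta$. By (2) and (X1), every subword $y$ of $x$ then has $\Lambda_\theta(y)\ge-19u$. So $x$ does not reject $\theta$.

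Let $\theta'$ be any member of the type. By (X2), $x$ has fewer than $H$ disjoint subwords that reject $\theta'$. Cutting from the left, it splits into at most $2H$ parts that are single letters or do not reject $\theta'$. By (2) and (X1),
$$-Cu^2\le\Lambda_{\theta'}(x)\le5u.$$
On each type, apply Lemma 5(2) to the functions indexed by its relevant words. The resulting partition has at most $u^C$ cells and satisfies (b). ∎

## Appendix D: Proof of Lemma 3

**Construction.** Let $\|\cdot\|$ be the Euclidean norm and $\mathbf 1_z$ the point mass at $z$. Put $n_e=|\mathcal T_e|$, which we may assume is positive. For $t\in\mathcal T_e$, define the continuous map
$$f_t^e(q)=\frac{e_t-q}{\max\{\|e_t-q\|,1/T\}},$$
and put $f_t^e=0$ for other $t$. Further define
$$\eta_e=\min\Big\{\frac14,\sqrt{\frac{\log(2/w_e)}{n_e}}\Big\},\qquad\xi_t^e=\langle f_t^e(q_t),\mathbf 1_{Z_t}-q_t\rangle,\qquad\Pi_t^e=\prod_{r\le t}(1+\eta_e\xi_r^e).$$

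At time $t$, let $F(q)=\sum_ew_e\Pi_{t-1}^e\eta_ef_t^e(q)$. By Brouwer's theorem, the map that projects $q+F(q)$ onto the simplex has a fixed point. Take it as $q_t$.

Then $\langle F(q_t),\mathbf 1_z-q_t\rangle\le0$ for every $z$, so $\sum_ew_e\Pi_T^e\le1$ on every sequence. We have $|\xi_t^e|\le2$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Therefore
$$\sum_t\xi_t^e\le8\sqrt{n_e\log(2/w_e)}.$$
When $\eta_e=1/4$, this bound follows directly from $\xi_t^e\le2$.

**Comparison with the true law.** By the Azuma-Hoeffding inequality and a union bound, with probability at least $1-\delta/2$ all $e$ satisfy
$$\sum_t\langle f_t^e(q_t),p_t-q_t\rangle\le C\sqrt{n_e\log\frac2{w_e\delta}}.$$
For $t\in\mathcal T_e$, we have $\|e_t-q_t\|\le\langle f_t^e(q_t),e_t-q_t\rangle+1/T$. Hence
$$\|p_t-q_t\|\le2\|p_t-e_t\|+\langle f_t^e(q_t),p_t-q_t\rangle+1/T.$$

It remains to bound $\|p_t-e_t\|$. We use the argument of Vovk (1987) and Hutter and Muchnik (2007). Since
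$$\sum_z\sqrt{p_t(z)e_t(z)}\le\exp\big(-\|p_t-e_t\|_{\rm TV}^2/2\big),$$
the variable $\exp\big(\frac12\sum_{t\in\mathcal T_e}\|p_t-e_t\|^2_{\rm TV}-\frac12R_e\big)$ has mean at most one. So with probability at least $1-\delta'$,
$$\sum_{t\in\mathcal T_e}\|p_t-e_t\|_{\rm TV}^2\le R_e+2\log(1/\delta').\tag{9}$$
Take $\delta'=w_e\delta/2$. A union bound, the Cauchy-Schwarz inequality and the equivalence of the two norms finish the proof. ∎

## Appendix E: Proof of Theorem 3

By Lemma 1 it suffices to bound $\sum_tv_t$. The bound in expectation then follows by integrating the tail. By enlarging the horizon, we may assume that $T$ is a power of two.

**Lists of models.** At level $l\in\{0,\dots,\log_2T\}$, divide time into $2^l$ blocks of equal length. After $b$ of these blocks, call $\theta$ *plausible* if
$$P_\theta(y)\ge e^{-5u}\max_{\theta'\in\Theta}P_{\theta'}(y)$$
for the word $y$ of each of them. Define the distance between $\theta$ and $\theta'$ as the maximum of $|\log P_\theta(y)-\log P_{\theta'}(y)|$ over these words.

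By a fixed rule, choose a maximal list of plausible models with pairwise distances greater than one. Truncate or pad it to exactly $N$ entries, and call it $\mathcal L(l,b)$.

**The forecaster.** A specialist of level $l$ is specified by a set of $a$ blocks and by $r$ pairs $(b,n)$ with distinct $b\le2^l$ and with $n\le N$. It is active on its $a$ blocks. In each of them it uses the latest of its pairs for which block $b$ is already complete. It takes the $n$-th entry $\theta$ of $\mathcal L(l,b)$ and predicts with $P_\theta$, restarted at the beginning of the current block. If there is no such pair, it predicts uniformly. Its weight is
$$w=\Big[2(l+2)^2(a+2)^2(r+2)^2\binom{2^l}a(2^lN)^r\Big]^{-1}.$$

We also include each $P_\theta$ on the whole horizon, with weight $1/(2|\Theta|)$. The weights sum to at most one. Let $Q$ be the forecaster from Lemma 3.

**Reductions.** Given $P$, choose $\theta_0$ by (1). By (9), the total variation distances between the conditional laws of $P$ and $P_{\theta_0}$ sum to at most $\sqrt{T(\log2k+2\log(1/\delta))}$, with $P$-probability at least $1-\delta$. Moreover, an exceptional event under $P_{\theta_0}$ is at most $2k$ times as likely under $P$. We may therefore assume $P=P_{\theta_0}$. After rescaling $\delta$, a failure probability of $3\delta$ suffices.

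If $\delta<1/T$, apply Lemma 3 to the specialist $P_{\theta_0}$. It has $R_e=0$ and $\log(1/w_e)\le C\log(1/\delta)$, which proves the claim.

So let $\delta\ge1/T$. Let $h=2^{l_0}$ be the least power of two above $C_0(\log(2N)+\log(1/\delta))$, for a large constant $C_0$. We show that $\sum_tv_t\le C\sqrt{Th}$. This is trivial if $h\ge T$, so assume $h<T$.

**Three events.** Take the partition from Lemma 2 and one member $\theta_c$ of each cell $c$. Call a word $y$ a *miss* for $c$ if $\Lambda_{\theta_c}(y)<-2$.

Fix a level $l=l_0+i$ with $i\ge0$. An *$s$-block* is a block of this level that starts from hidden state $s$. By the Markov property, the words of the successive $s$-blocks can be taken as an initial part of an i.i.d. sequence. By symmetry, the probability that this sequence has no miss among its first $n$ terms and at least $g$ misses among the next $n$ is at most $2^{-g}$.

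Take $g=h(i+1)$ and $n\in\{h,2h,\dots,2^ih\}$. For large $C_0$,
$$\sum_{i\ge0}Nk(i+1)2^{-h(i+1)}\le\delta.$$
So, except with probability $\delta$, this occurs for no choice of $i,c,s,n$. We also assume that $Z_1^T\in\mathcal X$ and that the conclusion of Lemma 3 holds. The total failure probability is at most $3\delta$.

**Few blocks are bad.** By Lemma 2(a), $\theta_0$ is always plausible. By Lemma 2(b), plausible models in one cell are at distance at most one, so no list is truncated. Every list therefore has an entry within distance one of $\theta_0$.

At level $l_0+i$, select such an entry whenever the number of completed $s$-blocks, for some $s$, reaches one of $h,2h,\dots,2^ih$. There are at most $k(i+1)$ selections. They are used only in the analysis.

Call a block with word $y$ *good* if a selection precedes it and the latest selected model $\hat\theta$ has $\Lambda_{\hat\theta}(y)\ge-3$. Otherwise call it *bad*.

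Set aside the first $h$ of the $s$-blocks for each $s$. Now fix a selection $\hat\theta$, its cell $c$ and a state $s$. Number the $s$-blocks in order. The remaining $s$-blocks governed by this selection have numbers in $(n,2n]$, where $n$ is a threshold already reached when the selection was made.

On the first $n$ of the $s$-blocks we have $\Lambda_{\hat\theta}\ge-1$, so by Lemma 2(b) none is a miss for $c$. Hence fewer than $h(i+1)$ of the next $n$ are misses. By Lemma 2(b) again, a governed block that is not a miss is good. The number of bad blocks at this level is therefore at most
$$kh+k^2h(i+1)^2\le2k^2h(i+1)^2.\tag{10}$$

**Summing over levels.** Start with the $h$ blocks of level $l_0$. Keep the good ones, split each bad one in half, and repeat. By (10), the number of blocks kept at level $l_0+i$ is at most $a_i=4k^2h(i+1)^2$.

These blocks and the selections at that level define a specialist $e_i$. The conditional probability of a block word $y$ given the past is at most $kP_{\theta_0}(y)$. Hence
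$$R_{e_i}\le a_i(3+\log k),\qquad|\mathcal T_{e_i}|\le CT(i+1)^22^{-i}.$$
For $a\le a_i$, we have $\log\binom{2^ih}a\le a_i(i+1)$. Since $r\le k(i+1)$ and $\log N\le h$, this gives $\log(1/w_{e_i})\le Ch(i+1)^3$. By Lemma 3,
$$\sum_i\sum_{t\in\mathcal T_{e_i}}v_t\le C\sqrt{Th}\,\sum_{i\ge0}(i+1)^{5/2}2^{-i/2}\le C\sqrt{Th}.$$

The only times not covered are bad blocks of length one. By (10), there are at most $Ch(1+\log(T/h))^2\le C\sqrt{Th}$ of them. Finally, $h\le C(\log\log T+\log(1/\delta))$. ∎

## Appendix F: Proof of Theorem 4

We use the following consequence of the data processing inequality. For any event $\mathcal E$,
$$P(\mathcal E)\log\frac1{P'(\mathcal E)}\le D(P\|P')+\log2.\tag{11}$$
Write $\langle f\rangle=\frac1T\sum_tf_t$, and let $P^0$ be the law of independent fair signs. Throughout, $T$ is large.

**Choice of the models.** Put $n=\lfloor\frac1{10}\log_4T\rfloor$ and $\varepsilon=\frac15\sqrt{\log n/T}$. For $1\le i\le n$, let
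$$m=4^i,\qquad\rho=1-1/m,\qquad a^2=\varepsilon/\sqrt m.$$
Under $P^i$, the hidden chain is a stationary symmetric chain on $\{-1,1\}$ with $\mathbb E[S_{t+1}\mid S_t]=\rho S_t$. It is observed through the channel with $\mathbb E[Z_t\mid S_t]=aS_t$.

The filter $\mu_t=\mathbb E[S_t\mid Z_1^{t-1}]$ satisfies
$$\mu_1=0,\qquad\mu_{t+1}=\rho\,\frac{\mu_t+aZ_t}{1+a\mu_tZ_t}.$$
The fraction has absolute value at most $|\mu_t|+a$, so $|\mu_t|\le am$. It therefore differs from $\mu_t+aZ_t$ by at most $2a^3m^2$. Summing these errors, the predictive mean $b_t=a\mu_t$ satisfies, on every sequence,
$$|b_t-\varepsilon f_t^i|\le2\varepsilon^2m^2=o(\varepsilon),\qquad f_t^i=\frac1{\sqrt m}\sum_{r=1}^{t-1}\rho^rZ_{t-r}.$$

Under $P^i$, distinct outputs have correlation at most $a^2$. So $\mathbb E(f_t^i)^2\le1+a^2m\le2$, and
$$D(P^i\|P^0)\le\sum_t\mathbb Eb_t^2\le5\varepsilon^2T=\tfrac15\log n.$$
The average conditional expected regret for $P^i$ is
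$$r_i=\tfrac12\langle|b|-Bb\rangle=\tfrac\varepsilon2\big(\langle|f^i|\rangle-\langle Bf^i\rangle\big)+o(\varepsilon).$$

**No policy fits many time scales.** Under $P^0$, we have $0\le\mathbb Ef_t^if_t^{i'}\le2^{-|i-i'|}$. For $t>m$ we also have $\mathbb E(f_t^i)^2\ge1/16$. Khintchine's inequality then gives $\mathbb E|f_t^i|\ge1/\sqrt{32}$.

Changing one sign changes each of $\langle|f^i|\rangle$ and $\langle f^if^{i'}\rangle$ by at most $4T^{-9/10}$. By the bounded differences inequality, with $P^0$-probability at least $1-1/n$, all $i,i'$ satisfy
$$\langle|f^i|\rangle\ge1/6,\qquad|\langle f^if^{i'}\rangle|\le2^{-|i-i'|}+1/n.$$

On this event the Gram matrix of the $f^i$ has norm at most $4$. Thus $\sum_i\langle Bf^i\rangle^2\le4$ for every sign sequence $B$. At most $576$ indices have $\langle Bf^i\rangle>1/12$, and all others have $r_i\ge\varepsilon/25$. Consequently some $i$ satisfies $P^0(r_i<\varepsilon/25)\le577/n$.

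By (11), $P^i(r_i<\varepsilon/25)\le1/4$. Since $r_i\ge0$, we get $\mathbb E\Delta=\mathbb Er_i\ge3\varepsilon/100$ under $P^i$. The difference $\Delta-r_i$ is an average of martingale differences, with variance at most $1/T=o(\varepsilon^2)$. Hence $P^i(\Delta\ge\varepsilon/50)\ge1/2$. This proves the bound in expectation, and the bound in probability when $\log(1/\delta)\le144\log\log T$.

**Small error probabilities.** Otherwise, put $\varepsilon=\frac13\sqrt{\log(1/\delta)/T}$, so that $\varepsilon\le1/3$ and $\varepsilon^2T\ge16$. Let $P^\pm$ be the law of independent signs with mean $\pm\varepsilon$, and let $\Delta^\pm$ be the regret against the constant prediction $\pm1$. Then $\Delta^++\Delta^-=-\langle BZ\rangle$.

Let $\tilde P$ be the law with $\mathbb E[Z_t\mid Z_1^{t-1}]=-\varepsilon B_t$. By Chebyshev's inequality, $-\langle BZ\rangle\ge\varepsilon/2$ with $\tilde P$-probability at least $3/4$. So for one sign $\sigma$, we have $\tilde P(\Delta^\sigma\ge\varepsilon/4)\ge3/8$. Also $D(\tilde P\|P^\sigma)\le3\varepsilon^2T$. By (11),
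$$P^\sigma(\Delta^\sigma\ge\varepsilon/4)\ge e^{-9\varepsilon^2T}=\delta .$$
This completes the proof. ∎

**Argument for Remark 1.** Take $f_t^i=\cos(2\pi it/T)$ for $1\le i\le n=\lceil T/2\rceil-1$. Let $b_t=\varepsilon f_t^i$ with $\varepsilon=\frac15\sqrt{\log n/T}$. The sequences $f^i$ are orthogonal, with $\langle|f^i|\rangle\ge\langle(f^i)^2\rangle=1/2$, and $D(P^i\|P^0)\le\varepsilon^2T$. The same counting argument and (11) give $\mathbb E\Delta\ge3\varepsilon/100$ for some $i$. Now $\log n$ has order $\log T$.
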